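# Observation outliers and the mean squared error of distributed estimation with saturated consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded nonlinearity in the consensus update protects consensus+innovations estimation against heavy-tail communication noise, and the resulting estimator is known to be asymptotically normal. We ask whether its asymptotic covariance also describes its mean squared error (MSE). Let the observation noise have tail index at least $p>2$, and assume the stability condition of the normality theorem. We define a deterministic exponent $\gamma$ and prove that the scaled MSE converges to the asymptotic variance if $\gamma>1$, and that the MSE is at most $t^{-\gamma+o(1)}$ otherwise. The latter rate is exact when each agent senses one coordinate and the tail index equals $p$. For such sensors, we show that the network prolongs an outlier, in logarithmic time, by a factor of at most $W(d)=4^d/\binom{2d}{d}\sim\sqrt{\pi d}$. Here $d$ counts the affected agent's neighbors that sense another coordinate, and the constant is best possible. Thus the classical lower limit $1/2$ on the innovation gain becomes $W(d)/2$ in the worst case over networks. For every finite $p>2$ and every $\zeta>0$, there is a network on which the estimator is asymptotically normal while its MSE eventually exceeds $t^{-\zeta}$.

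Distributed estimation; consensus+innovations; mean squared error; heavy-tail noise; fluid limits; total variation flow.

## 1 Introduction

We study the estimator of Jakovetic, Vukovic, Bajovic, Sahu and Kar [8], in which networked agents learn a vector $\boldsymbol\theta^*$ from streaming linear observations. Each agent assimilates its own observations linearly, and passes its noisy disagreements with neighbors through a bounded function, such as sign or clipping. Reference [8] proves that the error $\mathbf e^t$ satisfies $\sqrt t\,\mathbf e^t\Rightarrow\mathcal N(\mathbf 0,\mathbf S)$. The link noise may have infinite variance, and the observation noise needs only a finite variance.

In this paper, we ask what saturating the *links* does to the network's tolerance of outliers in the *observations*. Concretely, does $t\,\mathbb E\|\mathbf e^t\|^2$ tend to $\operatorname{Tr}\mathbf S$, as it does for the linear estimator with finite-variance noises?

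The answer is no in general. Saturated links cannot quickly correct an agent that has been hit by an outlier. While that agent recovers, it drags its neighbors along directions that they do not observe, and those neighbors keep dragging others after it has recovered. We quantify this effect for observation noise of tail index at least $p>2$.

- For arbitrary observation vectors, we bound the probability of a fixed error by $t^{-\gamma+o(1)}$, where $\gamma$ is the value of a control problem for a total variation flow on the graph. Under the stability condition of [8], $\gamma>1$ implies $t\,\mathbb E[\mathbf e^t\mathbf e^{t\top}]\to\mathbf S$.
- When each agent senses one coordinate and the tail index is exactly $p$, the exponent is exact on every connected graph. If also $\gamma\le1$ and the stability condition holds, the MSE is $t^{-\gamma+o(1)}$.
- We bound $\gamma$ from below explicitly. For coordinate sensors, the bound involves only $p$, the local gains and the Wallis products $W(d)$, and it cannot be improved for any $d$.

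We next relate these results to the literature. The linear estimator is analyzed in [10]. The closest work on MSE is [13] (see also [2]), which points out that [8] gives no MSE rate. It treats a different estimator, with a second nonlinearity in the innovation, and obtains a rate $O(t^{-\kappa})$, $\kappa<1$, for step sizes that decay more slowly than $1/t$. For single-agent nonlinear stochastic gradient methods, [9] gives MSE upper bounds, and [1] gives rates arbitrarily close to $1/t$ for strongly convex costs. Reference [11] derives exact tail laws for constant-step stochastic gradient descent with infinite-variance noise. To our knowledge, neither the exact MSE decay of the estimator in [8] nor the prolongation of outliers by the network has been studied.

Several tools are borrowed. Describing a heavy-tail deviation by its cheapest set of big jumps is a standard principle; see [12], and [14] for clipped recursions. Our compactness argument follows the fluid limit method of queueing theory [6]. The connection between sign consensus, total variation and stubborn agents appears in [3]. Our Lyapunov function is built like a real interpolation norm [4], with weights chosen to make the resulting bound sharp.

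**Paper organization.** Section 2 gives the model and defines $\gamma$. Section 3 states and proves the main results. Section 4 contains examples, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $[\mathbf v]_\ell$ for an entry of $\mathbf v$, $x_+=\max\{x,0\}$, and $\log^+x=(\log x)_+$. Positive constants $c,C$ do not depend on time and may change from line to line.

## 2 Model and Algorithm

Subsections 2.1 and 2.2 recall the setting of [8]. Subsection 2.3 introduces the exponent.

### 2.1 Problem model

The agents are the vertices of a graph $G=(V,E)$, with $|V|=N\ge2$. Agent $i$ has neighborhood $\Omega_i$ and degree $d_i$. It observes $z_i^t=\mathbf h_i^\top\boldsymbol\theta^*+n_i^t$, where $\boldsymbol\theta^*\in\mathbb R^M$ and $\mathbf h_i\neq\mathbf 0$. Let $\mathbf L$ be the graph Laplacian, and let $\mathbf H$ be block diagonal with blocks $\mathbf h_i^\top$.

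We speak of *coordinate sensing* if every $\mathbf h_i$ has exactly one nonzero entry. This includes $M=1$. In this case, $\bar d_i\le d_i$ denotes the number of neighbors of $i$ that sense a different coordinate than $i$ does.

### 2.2 Algorithm and technical assumptions

From a deterministic initial state, the agents run

$$\mathbf x_i^{t+1}=\mathbf x_i^t-\frac b{t+1}\sum_{j\in\Omega_i}\Psi(\mathbf x_i^t-\mathbf x_j^t+\boldsymbol\xi_{ij}^t)+\frac a{t+1}\mathbf h_i(z_i^t-\mathbf h_i^\top\mathbf x_i^t),\tag{1}$$

where $a,b>0$ and $\Psi$ acts entrywise. We call $\mu_i=a\|\mathbf h_i\|^2$ the *gain* of agent $i$.

**Assumption 1 (Network).** *$G$ is simple, undirected and connected, and $\sum_i\mathbf h_i\mathbf h_i^\top$ is invertible.*

**Assumption 2 (Links).** *$\Psi$ is odd, nondecreasing and bounded, and is normalized by $\sup\Psi=1$. The entries of all $\boldsymbol\xi_{ij}^t$ are independent copies of a symmetric atomless variable $\xi$. The function $\varphi(r)=\mathbb E\Psi(r+\xi)$ has a finite positive derivative at zero.*

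Thus $\varphi$ is odd, continuous, nondecreasing and positive on $(0,\infty)$, and $\varphi(\infty)=1$. No moment of $\xi$ is needed.

**Assumption 3 (Observations).** *The $n_i^t$ are mutually independent, independent of the link noise, and identically distributed in $t$, with mean zero and variance $\sigma_{\rm obs}^2$. For some $p>2$, $\mathbb P(|n_i^0|>R)\le R^{-p+o(1)}$ as $R\to\infty$.*

A finite $p$-th moment suffices. We say that the noise has *exact index $p$* if both $\mathbb P(n_i^0>R)$ and $\mathbb P(n_i^0<-R)$ equal $R^{-p+o(1)}$ for every $i$.

**Assumption 4 (Stability).** *$\mathbf K:=a\mathbf H^\top\mathbf H+b\varphi'(0)\mathbf L\otimes\mathbf I_M\succ\frac12\mathbf I$.*

This is the stability condition of the normality theorem in [8]. That theorem applies, for example, to sign or clipping with Gaussian link noise, or with the power-law link noise used there. Its covariance $\mathbf S$ is the solution of

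$$\mathbf{KS}+\mathbf{SK}-\mathbf S=\mathbf Q:=a^2\sigma_{\rm obs}^2\mathbf H^\top\mathbf H+b^2\,\mathbb E[\Psi(\xi)^2]\operatorname{Diag}(\{d_i\mathbf I_M\}).\tag{2}$$

The error $\mathbf e^k=\mathbf x^k-\mathbf 1\otimes\boldsymbol\theta^*$ obeys

$$\mathbf e^{k+1}=\mathbf e^k-\frac{\mathbf D(\mathbf e^k)+b\boldsymbol\eta^k-a\mathbf H^\top\mathbf n^k}{k+1},\qquad \mathbf D_i(\mathbf e)=a\mathbf h_i\mathbf h_i^\top\mathbf e_i+b\sum_{j\in\Omega_i}\varphi(\mathbf e_i-\mathbf e_j).\tag{3}$$

Here $\boldsymbol\eta_i^k=\sum_{j\in\Omega_i}[\Psi(\mathbf e_i^k-\mathbf e_j^k+\boldsymbol\xi_{ij}^k)-\varphi(\mathbf e_i^k-\mathbf e_j^k)]$. This is a bounded martingale difference sequence, even conditionally on the whole observation noise.

### 2.3 The outlier exponent

Let $\mathbf P_i$ be the orthogonal projection onto $\mathbf h_i^\perp$. Let $\mathbf P=\operatorname{Diag}(\{\mathbf P_i\})$, and let $\mathcal U$ be its range, the space of locally unobserved errors.

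A *pattern* $\mathcal O$ is a finite list of triples $(i_m,\tau_m,\lambda_m)\in V\times[0,\infty)^2$. Agent $i_m$ is *active* during $[\tau_m,\tau_m+\lambda_m]$. Coordinate $\ell$ of an edge is *free* whenever the edge has an active endpoint $i$ with $[\mathbf h_i]_\ell\ne0$.

A *trajectory* of $\mathcal O$ is a Lipschitz path $\mathbf u$ in $\mathcal U$, defined on an interval starting at zero, such that $\mathbf u(0)=\mathbf 0$ and, almost everywhere,

$$\dot{\mathbf u}_i=-\mathbf P_i\sum_{j\in\Omega_i}\mathbf f_{ij},\qquad \mathbf f_{ij}=-\mathbf f_{ji}\in[-1,1]^M.\tag{4}$$

The flows must obey the *sign rule*: $[\mathbf f_{ij}]_\ell=\operatorname{sign}[\mathbf u_i-\mathbf u_j]_\ell$ whenever this difference is nonzero and coordinate $\ell$ of $\{i,j\}$ is not free. When no agent is active, (4) is the gradient flow on $\mathcal U$ of

$$\mathrm{TV}(\mathbf u)=\sum_{\{i,j\}\in E}\|\mathbf u_i-\mathbf u_j\|_1.$$

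The *lifetime* $T(\mathcal O)$ is the supremum of the times at which some agent is active or some trajectory is nonzero. Define

$$\operatorname{cost}(\mathcal O)=\sum_m\big[(p-1)\tau_m+p\mu_{i_m}\lambda_m\big],\qquad \gamma=\inf_{T(\mathcal O)>0}\frac{\operatorname{cost}(\mathcal O)}{T(\mathcal O)}.\tag{5}$$

A triple $(i,\tau,\lambda)$ represents an outlier of size $t^{\tau+\mu_i\lambda}$ near iteration $t^\tau$, which agent $i$ forgets by iteration $t^{\tau+\lambda}$. For noise of exact index $p$, such an outlier has probability about $t^{-\operatorname{cost}}$.

The triples $(i,1,0)$ and $(i,0,1)$ show that

$$\gamma\le\min\{p-1,\ p\min_i\mu_i\}.\tag{6}$$

Theorem 3, whose proof is independent of the other results, shows that lifetimes are finite and $\gamma>0$. The exponent does not depend on $b$, $\Psi$ or the link noise.

## 3 Main results

Subsection 3.1 treats the error probability, and Subsection 3.2 treats the MSE. Subsection 3.3 bounds $\gamma$, and Subsection 3.4 shows that the bound is sharp.

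### 3.1 Error probability

**Theorem 1 (Error probability).** *Let Assumptions 1–3 hold, and fix $\varepsilon>0$. Then*

$$\mathbb P(\|\mathbf e^t\|>\varepsilon)\le t^{-\gamma+o(1)}.$$

*Equality holds under coordinate sensing with noise of exact index $p$.*

**Setting up the proof.** We first isolate the observation noise. Put

$$X_i^k=\sum_{s=1}^kg_i(k,s)\,n_i^{s-1},\qquad g_i(k,s)=\frac{\mu_i}s\prod_{r=s+1}^k\Big(1-\frac{\mu_i}r\Big),$$

so that $X_i^{k+1}=X_i^k+\mu_i(n_i^k-X_i^k)/(k+1)$. Fix an integer $s_0>\max_i\mu_i$. Then

$$|g_i(k,s)|\le\frac Cs\Big(\frac sk\Big)^{\mu_i},\qquad \sum_s|g_i(k,s)|\le C,\qquad g_i(k,s)\ge\frac cs\Big(\frac sk\Big)^{\mu_i}\ \text{ for }s\ge s_0.\tag{7}$$

The difference $\mathbf h_i^\top\mathbf e_i^k-X_i^k$ obeys the same recursion as $X_i^k$, but with a bounded input. Moreover, $\mathbf P$ annihilates the innovation term of (1). Hence, deterministically,

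$$|\mathbf h_i^\top\mathbf e_i^k-X_i^k|\le C,\qquad\|\mathbf P\mathbf e^k\|\le C\log(k+2).\tag{8}$$

Let $\mathbf m^k=\sum_{s<k}\boldsymbol\eta^s/(s+1)$, and let $\mathcal M_t$ be the event that

$$\sup_k\|\mathbf m^k\|\le(\log t)^{3/4}\quad\text{and}\quad\sup_{k,k'\ge\sqrt t}\|\mathbf m^k-\mathbf m^{k'}\|\le t^{-1/8}.$$

By the maximal Azuma inequality, $\mathcal M_t$ fails with probability at most $C\exp(-c(\log t)^{3/2})$. This also holds conditionally on the observation noise.

**Lemma 1.** *Take any sequence $t\to\infty$, and one outcome in $\mathcal M_t$ for each $t$. Along a subsequence, $\mathbf P\mathbf e^{\lfloor t^\tau\rfloor}/(b\log t)$ converges uniformly on $[0,1]$ to a solution $\mathbf u$ of (4) with $\mathbf u(0)=\mathbf 0$. Furthermore, $[\mathbf f_{ij}(\tau)]_\ell=\pm1$ for almost every $\tau$ at which $[\mathbf e_i^{\lfloor t^\tau\rfloor}-\mathbf e_j^{\lfloor t^\tau\rfloor}]_\ell\to\pm\infty$.*

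*Proof.* Set $\mathbf f_{ij}^t(\tau)=\varphi(\mathbf e_i^{\lfloor t^\tau\rfloor}-\mathbf e_j^{\lfloor t^\tau\rfloor})$. Since $\log(1+1/k)-1/(k+1)$ is summable, (3) gives, uniformly in $\tau$,

$$\frac{\mathbf P_i\mathbf e_i^{\lfloor t^\tau\rfloor}}{b\log t}=-\int_0^\tau\mathbf P_i\sum_{j\in\Omega_i}\mathbf f_{ij}^t+o(1).$$

Take a weakly convergent subsequence of the bounded functions $\mathbf f^t$. The integrals are uniformly Lipschitz, so they converge uniformly. The weak limit agrees almost everywhere with the pointwise limit wherever the latter exists, which gives the last claim. □

*Proof of Theorem 1.* In Steps 1–3, we may assume $\mathbb E|n_i^0|^p<\infty$. Indeed, all moments of order $q\in(2,p)$ are finite, and replacing $p$ by $q$ in (5) multiplies $\gamma$ by a factor of at least $(q-1)/(p-1)$.

**Step 1: The pattern of the noise.** Fix $x\in(0,\gamma)$ and $\delta\in(0,1/2)$. Call $(i,s)$ an *outlier* if $t^\delta<s\le t$ and $|n_i^{s-1}|>s^{1-\delta}$. Form a random pattern $\mathcal O_t$ from the triples

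$$\Big(i,\ 0,\ \delta+\frac{\log^+\max_{s\le t^\delta}|n_i^{s-1}|}{\mu_i\log t}\Big)\ \text{ for each agent},\qquad\Big(i,\ \frac{\log s}{\log t},\ \frac{\log^+(|n_i^{s-1}|/s)}{\mu_i\log t}\Big)\ \text{ for each outlier}.$$

A triple of the first kind satisfies $\mathbb E\,t^{\operatorname{cost}}\le Ct^{(p\mu_i+1)\delta}$. For an outlier,

$$t^{\operatorname{cost}}=s^{p-1}\max\{1,|n_i^{s-1}|/s\}^p,\qquad \max\{1,|n_i^{s-1}|/s\}\le|n_i^{s-1}|/s^{1-\delta}.$$

Therefore

$$\mathbb E\big[t^{(1-2\delta)\operatorname{cost}};\ (i,s)\text{ is an outlier}\big]\le Cs^{(1-2\delta)(p-1)-(1-\delta)p}=Cs^{-1-\delta(p-2)},$$

which is summable in $s$. With $C_0=\sum_i(p\mu_i+1)$, independence and Markov's inequality give

$$\mathbb P(\operatorname{cost}(\mathcal O_t)>x)\le Ct^{C_0\delta-(1-2\delta)x}.\tag{9}$$

Consider the part of $X_i^k$ that comes from non-outliers with $s>t^\delta$. By (7), its independent terms are bounded by $Ct^{-\delta^2}$, its variance is $O(t^{-\delta})$, and its mean is $O(t^{-\delta(1-\delta)})$. By Bernstein's inequality, its modulus is at most $t^{-\delta^2/2}$ for all $i$ and all $k\le t$, except with probability $Ct\exp(-ct^{\delta^2/2})$. Outside this exceptional event, applying (7) to the remaining terms gives

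$$|X_i^k|\le t^{-\delta^2/2}+C\sum_{m:\ i_m=i,\ t^{\tau_m}\le k}\big(t^{\tau_m+\lambda_m}/k\big)^{\mu_i},\qquad 1\le k\le t.\tag{10}$$

We claim that, for large $t$, the conditions $\mathcal M_t$, (10) and $\operatorname{cost}(\mathcal O_t)\le x$ together imply $\|\mathbf e^t\|\le\varepsilon$. The upper bound then follows from (9) by letting $\delta\downarrow0$ and $x\uparrow\gamma$.

**Step 2: Return on the logarithmic scale.** Suppose that the claim fails along a sequence of times and outcomes. Each outlier costs at least $(p-1)\delta$, so the patterns have boundedly many triples, with bounded entries. Along a subsequence, they converge to a pattern $\mathcal O$ of cost at most $x$. Thus $T(\mathcal O)\le x/\gamma<1$.

By (10), $X_i^{\lfloor t^\tau\rfloor}\to0$ uniformly on compact subsets of $[0,1]$ on which $i$ is inactive in $\mathcal O$. Now

$$\mathbf e_i=\mathbf P_i\mathbf e_i+\mathbf h_i(\mathbf h_i^\top\mathbf e_i)/\|\mathbf h_i\|^2.$$

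By (8), on each edge coordinate that is not free, $\mathbf e_i-\mathbf e_j$ differs from $\mathbf P_i\mathbf e_i-\mathbf P_j\mathbf e_j$ by $O(1)$. So the limit in Lemma 1 obeys the sign rule and is a trajectory of $\mathcal O$.

Choose $\tau_*\in(\max\{T(\mathcal O),1/2\},1)$, and let $k_*=\lfloor t^{\tau_*}\rfloor$. We obtain

$$\|\mathbf e^{k_*}\|=o(\log t),\qquad\max_i\max_{k_*\le k\le t}|X_i^k|=o(1).$$

**Step 3: Return to the $\varepsilon$-ball.** We have

$$\langle\mathbf e,\mathbf D(\mathbf e)\rangle=a\|\mathbf{He}\|^2+b\sum_{\{i,j\}\in E}\langle\mathbf e_i-\mathbf e_j,\varphi(\mathbf e_i-\mathbf e_j)\rangle.$$

This is continuous, and it is positive for $\mathbf e\ne\mathbf 0$ by Assumption 1. Its ratio to $\|\mathbf e\|$ is nondecreasing along rays. Hence it is at least $c_\varepsilon\|\mathbf e\|$ whenever $\|\mathbf e\|\ge\varepsilon/4$, for some $c_\varepsilon>0$.

Put $\boldsymbol\chi_i^k=\mathbf h_iX_i^k/\|\mathbf h_i\|^2$ and $\tilde{\mathbf e}^k=\mathbf e^k-\boldsymbol\chi^k+b(\mathbf m^k-\mathbf m^{k_*})$. Then

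$$\tilde{\mathbf e}^{k+1}=\tilde{\mathbf e}^k-\frac{\mathbf D(\mathbf e^k)-a\mathbf H^\top\mathbf H\boldsymbol\chi^k}{k+1}.$$

Uniformly for $k_*\le k\le t$, both $\boldsymbol\chi^k$ and $\tilde{\mathbf e}^k-\mathbf e^k$ are $o(1)$, and $\mathbf D(\mathbf e^k)$ is bounded by (8). Expanding the squared norm therefore shows, for large $t$, that

$$\|\tilde{\mathbf e}^{k+1}\|\le\|\tilde{\mathbf e}^k\|-\frac{c_\varepsilon}{4(k+1)}\qquad\text{whenever }\|\tilde{\mathbf e}^k\|\ge\varepsilon/2.$$

These decrements sum to order $\log t$, while $\|\tilde{\mathbf e}^{k_*}\|=o(\log t)$. So the norm falls below $\varepsilon/2$ before time $t$. Since the steps are $o(1)$, it then stays below $3\varepsilon/4$. This contradicts $\|\mathbf e^t\|>\varepsilon$ and proves the upper bound.

**Step 4: Realizing a pattern.** Now assume coordinate sensing and exact index $p$. Changing the signs of both $\mathbf h_i$ and $n_i^t$ leaves (3) unchanged, so we take the nonzero entry of each $\mathbf h_i$ to be positive.

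Fix $\zeta>0$, and choose a pattern with $\operatorname{cost}/T<\gamma+\zeta$. Lengthening its intervals slightly does not decrease $T$, so we may assume that all $\lambda_m>0$. Cost and lifetime scale equally under the rescaling $\mathbf u(\tau)\mapsto\mathbf u(r\tau)/r$. We thus obtain a pattern $\mathcal O$ of cost below $\gamma+\zeta$ for which one of the following holds:

- (i) time $1$ is interior to an activity interval;
- (ii) some trajectory has $\mathbf u(1)\ne\mathbf 0$.

Let $\mathcal B_m$ be the event that $n_{i_m}^{s-1}>t^{\tau_m+\mu_{i_m}\lambda_m}$ for some $s$ with $\lceil t^{\tau_m}\rceil\le s-s_0<2\lceil t^{\tau_m}\rceil$. Then $\prod_m\mathbb P(\mathcal B_m)\ge t^{-\operatorname{cost}(\mathcal O)+o(1)}$.

Next, let

$$\tilde X_i^k=\sum_{s=s_0}^kg_i(k,s)\min\{n_i^{s-1},s\}.$$

Almost surely, the truncation acts only finitely often and $\sum_sn_i^{s-1}/s$ converges. Kronecker's lemma gives $\tilde X_i^k\to0$. Hence, for a large constant $C$, the event $\mathcal B=\{\tilde X_i^k\ge-C\text{ for all }i\text{ and }k\le t\}$ has probability at least $1/2$.

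The events $\mathcal B$ and $\mathcal B_m$ are increasing in the independent variables $n_i^{s-1}$, $s\ge s_0$. By Harris' inequality [7], the probability of their intersection is at least the product of their probabilities. Intersect further with $\mathcal M_t$, and with the independent event that the noises with $s<s_0$ are bounded by a large constant.

The resulting event $\mathcal E_t$ has probability at least $t^{-\gamma-\zeta+o(1)}$. On it,

$$X_i^k\ge-C+\sum_{s=s_0}^kg_i(k,s)(n_i^{s-1}-s)_+,\qquad k\le t.\tag{11}$$

By (7), $X_i^{\lfloor t^\tau\rfloor}$ therefore grows at least like a positive power of $t$ whenever $\tau\le1$ is interior to an activity interval of $i$. In case (i), this and (8) give $\|\mathbf e^t\|>\varepsilon$ on $\mathcal E_t$ for large $t$.

**Step 5: Comparison.** In case (ii), let $\mathbf v$, with flows $\tilde{\mathbf f}$, be any limit from Lemma 1 along outcomes in $\mathcal E_t$. Fix a coordinate and omit it from the notation. Both $u_i$ and $v_i$ vanish at agents that sense it.

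Suppose that $j$ does not sense this coordinate and $i\in\Omega_j$. By (8), (11) and Lemma 1, almost everywhere,

$$\tilde f_{ji}=-1\quad\text{if }v_j<v_i\text{ or the edge is free}.\tag{12}$$

Put $y_i=(u_i-v_i)_+$. Then

$$\frac12\frac d{d\tau}\sum_iy_i^2=-\sum_{\{i,j\}\in E}(y_j-y_i)(f_{ji}-\tilde f_{ji}).$$

Consider an edge with $y_j>y_i$. Then $j$ does not sense the coordinate, and $u_j-u_i>v_j-v_i$. Either (12) applies, or the edge is not free and $u_j>u_i$, in which case $f_{ji}=1$. In both cases $f_{ji}\ge\tilde f_{ji}$. Thus $y\equiv0$.

The same argument applies to the trajectory $-\mathbf u$, so $\mathbf v\ge|\mathbf u|$ entrywise. Every such limit therefore has $\mathbf v(1)\neq\mathbf 0$. It follows that $\|\mathbf e^t\|>\varepsilon$ on $\mathcal E_t$ for all large $t$. Letting $\zeta\downarrow0$ completes the proof. □

### 3.2 Mean squared error

**Theorem 2 (Mean squared error).** *Let Assumptions 1–4 hold.*

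1. *If $\gamma>1$, then $t\,\mathbb E[\mathbf e^t\mathbf e^{t\top}]\to\mathbf S$.*
2. *If $\gamma\le1$, then $\mathbb E\|\mathbf e^t\|^2\le t^{-\gamma+o(1)}$. Equality holds under coordinate sensing with noise of exact index $p$.*

We use Chung's lemma [5]: if $v_k\ge0$ and $v_{k+1}\le(1-\frac\kappa{k+1})v_k+O(k^{-1-\beta})$ with $\kappa>\beta>0$, then $v_k=O(k^{-\beta})$. The same statement holds with $o$ in place of $O$.

*Proof.* **Step 1: The contribution of large errors.** Let $r_k(\varepsilon)=\mathbb E[\|\mathbf e^k\|^2;\|\mathbf e^k\|>\varepsilon]$. For $q\in(2,p)$, (8) gives

$$r_k(\varepsilon)\le C\log^2(k+2)\,\mathbb P(\|\mathbf e^k\|>\varepsilon)+C\sum_i\mathbb E|X_i^k|^q.$$

By the Marcinkiewicz–Zygmund inequality and (7),

$$\mathbb E|X_i^k|^q\le C\Big(\sum_sg_i(k,s)^2\Big)^{q/2}\le k^{-q\min\{\mu_i,1/2\}+o(1)}.$$

Let $q\uparrow p$, and use Theorem 1 and (6). For every $\varepsilon>0$,

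$$r_k(\varepsilon)\le k^{-\min\{\gamma,p/2\}+o(1)}.\tag{13}$$

**Step 2: The rate.** We have $\|\mathbf D(\mathbf e)\|\le C\|\mathbf e\|$ and $\langle\mathbf e,\mathbf D(\mathbf e)\rangle\ge0$ everywhere, and $\mathbf D(\mathbf e)=\mathbf{Ke}+o(\|\mathbf e\|)$ near zero. Choose $\kappa\in(1,2\lambda_{\min}(\mathbf K))$. For small $\varepsilon$ and large $k$, (3) shows that $v_k=\mathbb E\|\mathbf e^k\|^2$ satisfies

$$v_{k+1}\le\Big(1-\frac\kappa{k+1}\Big)v_k+\frac{Cr_k(\varepsilon)}k+\frac C{k^2}.$$

By (13) and Chung's lemma, $v_k=O(1/k)$ if $\gamma>1$, and $v_k\le k^{-\gamma+o(1)}$ otherwise. The lower bound in part 2 follows from $v_t\ge\mathbb P(\|\mathbf e^t\|>1)$ and Theorem 1.

**Step 3: The constant.** Let $\gamma>1$. Splitting at $\|\mathbf e^k\|=\varepsilon$, using (13), and then letting $\varepsilon\downarrow0$ gives

$$\mathbb E\big[\|\mathbf e^k\|\,\|\mathbf D(\mathbf e^k)-\mathbf K\mathbf e^k\|\big]=o(1/k).$$

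The conditional covariance of $b\boldsymbol\eta^k-a\mathbf H^\top\mathbf n^k$ is a bounded continuous function of $\mathbf e^k$, equal to $\mathbf Q$ at zero. Hence $\mathbf V_k=\mathbb E[\mathbf e^k\mathbf e^{k\top}]$ satisfies

$$\mathbf V_{k+1}=\Big(\mathbf I-\frac{\mathbf K}{k+1}\Big)\mathbf V_k\Big(\mathbf I-\frac{\mathbf K}{k+1}\Big)+\frac{\mathbf Q}{(k+1)^2}+o(k^{-2}).\tag{14}$$

By (2), the sequence $\mathbf S/k$ also satisfies (14). Chung's lemma gives $\|\mathbf V_k-\mathbf S/k\|=o(1/k)$. □

**Remark 1.** For linear $\Psi$ and finite-variance noises, (14) holds without a remainder, so Assumption 4 alone gives $t\mathbf V_t\to\mathbf S$. The slow rates in part 2 are thus caused by saturation, and they occur even with Gaussian link noise.

### 3.3 How long the network remembers an outlier

Define the Wallis products

$$W(d)=\prod_{c=1}^d\frac{2c}{2c-1}=\frac{4^d}{\binom{2d}d},\qquad W(0),W(1),W(2),W(3)=1,\ 2,\ \tfrac83,\ \tfrac{16}5.$$

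For $M\ge2$, let $\varrho=\min\{\mathrm{TV}(\mathbf w):\mathbf w\in\mathcal U,\ \|\mathbf w\|=1\}$. Assumption 1 gives $\varrho>0$, and a vector supported at agent $i$ shows that $\varrho\le\sqrt M\,d_i$.

**Theorem 3 (Lifetime bound).** *Let Assumption 1 hold. Under coordinate sensing, set $A_i=W(\bar d_i)$. Otherwise, set $A_i=2\big(\sqrt M(d_i+1)/\varrho\big)^{1/2}$. Then every pattern satisfies $T(\mathcal O)\le\sum_m(\tau_m+A_{i_m}\lambda_m)$. Consequently,*

$$\gamma\ge\min\Big\{p-1,\ p\min_i\frac{\mu_i}{A_i}\Big\}.$$

Under coordinate sensing, the bound involves neither the size nor the connectivity of the network. The reason is that error drains slowly only when it sits behind a narrow cut, and a narrow cut also lets little error in. Our Lyapunov function accounts for cuts of all widths at once.

*Proof.* If $M=1$, then $\mathcal U=\{\mathbf 0\}$ and the claim is immediate. Let $M\ge2$.

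**Step 1: A Lyapunov function.** Under coordinate sensing, let $\mathcal K\subset\mathcal U$ consist of the vectors $\pm\mathbf 1_{Y,\ell}$. Here $Y$ is a possibly empty set of agents that do not sense $\ell$, and $\mathbf 1_{Y,\ell}$ is the indicator of the entries $(j,\ell)$ with $j\in Y$. Otherwise, let $\mathcal K$ be the unit ball of $\mathcal U$.

For a finite measure $\nu$ on $(0,\infty)$ with unbounded support, to be chosen below, define

$$F_c(\mathbf u)=\max\{\langle\mathbf w,\mathbf u\rangle:\mathbf w\in\mathcal K,\ \mathrm{TV}(\mathbf w)\le c\},\qquad R(\mathbf u)=\int F_c(\mathbf u)\,\nu(dc).$$

The function $R$ is Lipschitz, vanishes at zero, and is positive elsewhere on $\mathcal U$.

For $\mathbf u\ne\mathbf 0$, choose a maximizer $\mathbf w^*$ of $\langle\mathbf w,\mathbf u\rangle$ over all of $\mathcal K$ as follows. Under coordinate sensing, take $\pm\mathbf 1_{Y,\ell}$ with $Y=\{j:\pm[\mathbf u_j]_\ell>0\}$, for the best sign and coordinate. Otherwise, take $\mathbf u/\|\mathbf u\|$.

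In both cases, each nonzero edge difference of $\mathbf w^*$ has the same strict sign as the corresponding difference of $\mathbf u$. The number $c_*=\mathrm{TV}(\mathbf w^*)$ is a positive integer in the first case, and is at least $\varrho$ in the second.

Along a trajectory, every $\mathbf w\in\mathcal U$ satisfies

$$\langle\mathbf w,\dot{\mathbf u}\rangle=-\sum_{\{i,j\}\in E}\langle\mathbf w_i-\mathbf w_j,\mathbf f_{ij}\rangle\le\mathrm{TV}(\mathbf w).$$

The edge coordinates freed by agent $i$ contribute at most $\Delta_i$ to $\mathrm{TV}(\mathbf w^*)$. Here $\Delta_i=\bar d_i$ in the first case, and $\Delta_i=\sqrt M(d_i+1)$ in the second, by Cauchy–Schwarz. The sign rule therefore gives

$$\langle\mathbf w^*,\dot{\mathbf u}\rangle\le-c_*+2\sum_{i\text{ active}}\min\{c_*,\Delta_i\}.$$

If $\mathbf w$ attains $F_c(\mathbf u(\tau))$, then $F_c(\mathbf u(\tau))-F_c(\mathbf u(\sigma))\le\langle\mathbf w,\mathbf u(\tau)-\mathbf u(\sigma)\rangle$. For $c\ge c_*$ we may take $\mathbf w=\mathbf w^*$. Divide by $\tau-\sigma$ and let $\sigma\uparrow\tau$; the error is uniform in $c$ because $\mathcal K$ is bounded. Almost everywhere on $\{\mathbf u\ne\mathbf 0\}$, we get

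$$\frac d{d\tau}R(\mathbf u)\le\int_{c<c_*}c\,\nu(dc)-c_*\bar\nu(c_*)+2\bar\nu(c_*)\sum_{i\text{ active}}\min\{c_*,\Delta_i\},\tag{15}$$

where $\bar\nu(c)=\nu([c,\infty))$.

**Step 2: The weights.** We choose $\nu$ so that the first two terms of (15) always sum to $-1$.

Under coordinate sensing, let $\nu$ live on the positive integers, with $\bar\nu(c)=W(c)/(2c)$. Then $\bar\nu(1)=1$ and

$$(2c+1)\bar\nu(c+1)=2c\,\bar\nu(c),$$

so $\bar\nu$ decreases to zero. The first two terms of (15) equal $-1$ at $c_*=1$. Passing from $c_*=c$ to $c+1$ changes them by $2c\bar\nu(c)-(2c+1)\bar\nu(c+1)=0$. Also, $2\bar\nu(c)\min\{c,d\}\le W(d)$, because $W$ increases and $\bar\nu$ decreases.

In the other case, let $\nu$ live on $[\varrho,\infty)$, with $\bar\nu(c)=(\varrho c)^{-1/2}$. The first two terms are $(\sqrt{c_*/\varrho}-1)-\sqrt{c_*/\varrho}=-1$. Also, $2\bar\nu(c)\min\{c,\Delta_i\}\le2\sqrt{\Delta_i/\varrho}$.

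In both cases $A_i\ge1$, and almost everywhere on $\{\mathbf u\neq\mathbf 0\}$,

$$\frac d{d\tau}R(\mathbf u)\le-1+\sum_{i\text{ active}}A_i.\tag{16}$$

**Step 3: Integration.** Suppose $\mathbf u(\tau)\ne\mathbf 0$, and let $\sigma$ be the last zero of $\mathbf u$ before $\tau$. Then $\sigma$ belongs to some activity interval, say the one with index $m_0$. Otherwise, (16) would make $R$ negative just after $\sigma$. Integrating (16) gives

$$\tau\le\sigma+\sum_mA_{i_m}\big|[\tau_m,\tau_m+\lambda_m]\cap[\sigma,\tau]\big|\le\tau_{m_0}+\sum_mA_{i_m}\lambda_m,$$

where the last step uses $A_{i_{m_0}}\ge1$. Times at which an agent is active also satisfy the claimed bound. The bound on $\gamma$ follows by comparison with (5), term by term. □

### 3.4 Sharpness and the gain condition

**Theorem 4 (Sharpness).** *Fix $d\ge1$ and $\zeta>0$. There is a connected coordinate-sensing network with $M=2$, in which each coordinate is sensed by half of the agents, and which has an agent $0$ with $\bar d_0=d$, such that*

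$$\gamma\le(1+\zeta)\frac{p\mu_0}{W(d)}$$

*for every $p>2$ and all gains. If the gains of the agents sensing each coordinate sum to more than $N/2$, then Assumption 4 holds for all large $b$.*

For $d=0$, sharpness is already contained in (6).

*Proof.* **Step 1: The network.** Take a large integer $\Lambda\ge4d$, and put $r=1/\Lambda$. For $c=1,\dots,d$, let $Y_c$ be a clique with $\Lambda^{d+1-c}$ agents, all sensing coordinate 2. Let $Y_{d+1}=\{0\}$, where agent $0$ senses coordinate 1.

Join $Y_{c+1}$ to $Y_c$ by $c$ edges, which we call *cut $c$*. For $c<d$ these edges form a matching, and for $c=d$ they join $0$ to distinct agents. Finally, attach to agent $0$ a path of agents sensing coordinate 1, long enough to balance the two types.

As $b\to\infty$, unit vectors with bounded $\mathbf w^\top\mathbf{Kw}$ approach the consensus subspace. Hence $\lambda_{\min}(\mathbf K)\to\lambda_{\min}(\frac aN\sum_i\mathbf h_i\mathbf h_i^\top)$, which proves the claim about Assumption 4.

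**Step 2: Reduction to cuts.** We construct a trajectory for the single triple $(0,0,1)$. It lives in coordinate 1 and is constant on each clique. Let $U_c$ be its sum over $Y_c$. Let $J_c\in[-c,c]$ be the total flow across cut $c$ into $Y_c$, split equally among the edges, and set $J_0=0$. Then $\dot U_c=J_c-J_{c-1}$.

Any such flows are compatible with constancy on cliques. Indeed, the external inflow $y_j$ at an agent satisfies $|y_j|\le2$. Sending $(y_j-y_{j'})/|Y_c|\in[-1,1]$ from $j$ to $j'$ inside $Y_c$ equalizes all net inflows.

**Step 3: The cascade.** Define

$$T_d=1,\qquad T_{c-1}=\frac{2c\,T_c}{2c-1+r},\quad Z_c=(1+r)T_{c-1}\quad(2\le c\le d),\qquad Z_1=2T_1.$$

Then $T_d<\dots<T_1$ and $Z_d<\dots<Z_1$. Set

$$J_c=c\ \text{ on }[0,T_c),\qquad J_c=-c\ \text{ on }[T_c,Z_c),\qquad J_c=J_{c-1}\ \text{ afterwards}.$$

For $c\ge2$, the function $U_c$ rises with slope $1$ until $T_c$. It then has slope $-(2c-1)$ until $T_{c-1}$, where it equals $rT_{c-1}$. It continues with slope $-1$ until it vanishes at $Z_c$, and then stays zero. The function $U_1$ has slope $1$ until $T_1$, and slope $-1$ until it vanishes at $Z_1$.

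We check the sign rule on cut $c-1$, for $c\ge2$. The height difference between $Y_c$ and $Y_{c-1}$ has the sign of $U_c-rU_{c-1}$.

- On $[0,T_{c-1}]$, this function is concave and vanishes at both ends, so it is nonnegative.
- On $[T_{c-1},Z_c]$, its slope is at most $-1+r(2c-3)<0$, so it is nonpositive.
- On $[Z_c,Z_{c-1}]$, it equals $-rU_{c-1}\le0$, and afterwards it is zero.

These signs agree with $J_{c-1}$. Cut $d$ is free until time 1. It then carries full flow toward agent $0$ for as long as $U_d>0$, as the sign rule requires.

We have constructed a trajectory that is nonzero until

$$Z_1=2\prod_{c=2}^d\frac{2c}{2c-1+r},$$

which tends to $W(d)$ as $\Lambda\to\infty$. The pattern costs $p\mu_0$, and the theorem follows. □

**Corollary 1 (Gain condition).** *Consider coordinate sensing under Assumptions 1–3.*

1. *If Assumption 4 holds and $p\mu_i>W(\bar d_i)$ for all $i$, then $t\,\mathbb E[\mathbf e^t\mathbf e^{t\top}]\to\mathbf S$. In particular, $\mu_i\ge W(\bar d_i)/2$ for all $i$ suffices for every $p>2$.*
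2. *If $d\ge1$ and $p\mu_0<W(d)$, there is a network with an agent $0$ of gain $\mu_0$ and $\bar d_0=d$ on which $t\,\mathbb E\|\mathbf e^t\|^2\to\infty$ for noise of exact index $p$. This holds for all values of $b$ and of the other gains, including values that satisfy Assumption 4.*
3. *For all $a>1$, $p>2$ and $\zeta>0$, there is a network with $M=2$ and all $\|\mathbf h_i\|=1$ that satisfies Assumption 4 for large $b$, and on which noise of exact index $p$ gives $\mathbb E\|\mathbf e^t\|^2\ge t^{-\zeta}$ for all large $t$.*

*Proof.* Part 1 combines Theorems 2 and 3. Parts 2 and 3 combine Theorems 1 and 4 with $\mathbb E\|\mathbf e^t\|^2\ge\mathbb P(\|\mathbf e^t\|>1)$. For part 3, choose $d$ with $pa/W(d)<\zeta$. The gains for each coordinate then sum to $aN/2>N/2$. □

## 4 Analytical examples

We evaluate $\gamma$ exactly in three cases.

**Example 1 (Scalar parameter).** For $M=1$, (6) and Theorem 3 give $\gamma=\min\{p-1,p\min_i\mu_i\}$. With identical sensors, Assumption 4 says that $\mu_i>1/2$, so $\gamma>1$. Theorem 2 thus explains the agreement between simulated and asymptotic variance reported in the scalar example of [8].

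**Example 2 (Three agents).** On the path $1-2-3$, let agents 1 and 2 sense the first coordinate, and let agent 3 sense the second. Take $(\mu_1,\mu_2,\mu_3)=(2,\frac35,2)$ and noise of exact index $p=3$. Every gain exceeds $1/2$, and Assumption 4 holds for large $b$.

Theorem 3 gives $\gamma\ge9/10$. Under the triple $(2,0,1)$, the first coordinate of agent 3 can rise during $[0,1]$ and return during $[1,2]$. Hence $\gamma\le p\mu_2/2=9/10$. For all large $b$, therefore,

$$\mathbb E\|\mathbf e^t\|^2=t^{-9/10+o(1)}.$$

**Example 3 (Redundant sensing).** Large degree need not be harmful. Consider coordinate sensing on a complete graph, with at least two sensors per coordinate, and take $R(\mathbf u)=\|\mathbf u\|_\infty/2$.

When $\mathbf u\ne\mathbf 0$, fix a coordinate and a sign that attain the maximum, and average (4) over the agents attaining it. Edges among these agents cancel. Each of them is adjacent to at least two sensors of that coordinate, and only edges to active sensors can push it outward. Hence $\dot R\le-1+\#\{\text{active agents}\}$ almost everywhere on $\{\mathbf u\ne\mathbf 0\}$.

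This is (16) with $A_i=1$. So $\gamma=\min\{p-1,p\min_i\mu_i\}$, as for a scalar parameter.

## 5 Conclusion

Saturating the consensus update protects an estimator against link outliers, but it can prolong observation outliers enough to change the order of the MSE while leaving asymptotic normality intact. For coordinate sensors and noise of exact index $p>2$, we determined the MSE exponent on every connected network satisfying the stability condition. We also showed that the Wallis product is the exact worst-case prolongation factor for such sensors.

For general observation vectors, we obtained an explicit sufficient condition for convergence of the scaled MSE, but we have not shown that $\gamma$ is exact there. We also leave open the case $p=2$, and the behavior of $t\,\mathbb E\|\mathbf e^t\|^2$ when $\gamma=1$.
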